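\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\lmin}{\lambda_{\mathrm{min}}}
\newcommand{\lmax}{\lambda_{\mathrm{max}}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title[Support Graph Bounds for Block Laplacians]
{A Short Proof of the Support Graph Bounds for Block Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The friction matrix of an off-lattice cell-based model is the block Laplacian of a graph with symmetric positive definite edge weights. Suppose the graph is connected, with $n \geq 2$ vertices and $m$ edges, and its edge weights have condition number at most $\kappa$. Steinman and Buttensch\"on showed that preconditioning with a maximum spanning tree, with edges ranked by their smallest eigenvalues and all self-loops kept, gives a condition number of at most $\kappa m(n-1)$. For Vaidya's augmented tree, their bound is $2\kappa d^3n^2/t^2$ when degrees are at most $d$ and the tree is cut into $t$ subtrees of at most $dn/t$ vertices each. We derive both bounds from a single, slightly sharper inequality. Its proof consists of one edge exchange and one use of the Cauchy--Schwarz inequality, and it assumes no result from support theory, scalar or block.
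\end{abstract}

\maketitle

\section{Introduction}

Off-lattice models of tissues follow each cell as it pushes against its neighbors. At every time step, the cell velocities are found from a linear system $\Gamma\vec{v} = \vec{F}$. The friction matrix $\Gamma$ is the block Laplacian of the collision graph, whose vertices are the cells. Each contact between two cells gives an edge weighted by a positive definite $3 \times 3$ matrix, and friction with the substrate gives a self-loop at each vertex.

Steinman and Buttensch\"on \cite{SB} precondition this system with a maximum spanning tree (MST) of the collision graph, possibly augmented with further edges. Their main theoretical result bounds the eigenvalues of the preconditioned system \cite[Theorems 4.3, 4.10, and 4.11]{SB}. The purpose of this note is to prove that result, with no loss in the constants, directly from the definitions.

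\subsection{Support Graph Preconditioners}

Both preconditioners were invented by Vaidya \cite{Vaidya} for scalar weights. Bern, Gilbert, Hendrickson, Nguyen, and Toledo \cite{Bern} published an analysis that splits the preconditioner into fractional paths and compares each path with one edge. Boman and Hendrickson \cite{BH} recast the theory in terms of matrix factorizations and norms, and Toledo \cite{Toledo} presents both preconditioners in that language. An extension to maximum-weight bases appears in \cite{BCHT}. The proof in \cite{SB} carries the splitting approach over to blocks through seven lemmas, one of which performs a block Gaussian elimination.

Our proof rests on one observation. Every edge missing from the augmented tree closes a cycle within the one or two subtrees that it touches, and it is a lightest edge of that cycle. The plain MST is the case of a single subtree, so it needs no separate analysis. Summing an elementary inequality over these cycles finishes the proof.

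The tools we use are classical. The exchange argument is the one behind the cycle rule for spanning trees \cite[Chapter 6]{Tarjan}, and routing an edge through two subtrees is Vaidya's idea. Comparing quadratic forms by applying Cauchy--Schwarz along paths is standard for Markov chains \cite{DSC} and for Laplacians \cite[Lemma 9.1]{ST}. Our contribution is to arrange these tools so that one computation handles both preconditioners, the matrix weights, and the self-loops.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:vaidya} defines the preconditioners. Section~\ref{sec:bounds} contains the proof. Section~\ref{sec:discussion} compares it with earlier arguments.

\section{Preliminaries}\label{sec:prelim}

For symmetric matrices, $A \preceq B$ means that $B - A$ is positive semidefinite. We write $\norm{\vec{y}}_A^2 = \vec{y}^\top A\vec{y}$.

\begin{definition}[Matrix-weighted graph]
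A matrix-weighted graph $G = (V, E, w)$ is a finite simple graph with a symmetric positive definite weight $w(e) \in \R^{b \times b}$ on each edge $e$ and a symmetric positive semidefinite self-loop weight $w(v,v) \in \R^{b \times b}$ at each vertex $v$. Self-loops are not counted as edges.
\end{definition}

\begin{definition}[Block Laplacian]
The block Laplacian $L_G$ has diagonal blocks $w(v,v) + \sum_{e \ni v} w(e)$. For $u \neq v$, its $(u,v)$ block is $-w(e)$ if $e = uv$ is an edge, and zero otherwise.
\end{definition}

Let $\vec{x}$ be a vector with blocks $\vec{x}_v \in \R^b$. Expanding the product gives the familiar identity (see, e.g., \cite{Hansen})
\begin{equation}\label{eq:form}
    \vec{x}^\top L_G\vec{x} = \sum_{v \in V} \norm{\vec{x}_v}_{w(v,v)}^2 + \sum_{e \in E} q_e,
    \qquad\text{where}\quad q_{uv} = \norm{\vec{x}_u - \vec{x}_v}_{w(uv)}^2.
\end{equation}
All of these terms are nonnegative.

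For positive semidefinite $A$ and $B$, a finite generalized eigenvalue of $(A,B)$ is a number $\lambda$ such that $A\vec{x} = \lambda B\vec{x}$ for some $\vec{x}$ with $B\vec{x} \neq 0$. The extreme ones are denoted by $\lmin(A,B)$ and $\lmax(A,B)$, and the ratio $\lmax(A,B)/\lmin(A,B)$ is the condition number of the preconditioned system. Since $\lambda = \vec{x}^\top A\vec{x}/\vec{x}^\top B\vec{x}$, the relation $B \preceq A$ gives $\lambda \geq 1$, and $A \preceq \tau B$ gives $\lambda \leq \tau$.

\section{Vaidya's Preconditioners}\label{sec:vaidya}

From now on, $G$ is a connected matrix-weighted graph with $n \geq 2$ vertices and $m$ edges, and $\kappa$ is the largest condition number of its edge weights. We rank the edges by $\mu(e) = \lmin(w(e))$, and the words \emph{lighter} and \emph{heavier} refer to $\mu$. By the definition of $\kappa$,
\begin{equation}\label{eq:weights}
    \mu(e) \leq \mu(f)
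    \quad\Longrightarrow\quad
    w(e) \preceq \kappa\,\mu(e) I \preceq \kappa\, w(f).
\end{equation}
An MST of $G$ is a spanning tree $T$ that maximizes $\sum_{e \in T} \mu(e)$.

\begin{definition}[Augmented MST]
Cut an MST $T$ into $t$ vertex-disjoint subtrees that cover $V$, called \emph{parts}. For every two parts joined by an edge of $G$, choose a heaviest edge between them, called their \emph{link}. The augmented MST $T'$ consists of $T$ and all the links. An edge of $G$ is \emph{dropped} if it is not in $T'$, and it \emph{touches} the parts that contain its endpoints.
\end{definition}

Ties may be broken arbitrarily. As in \cite{SB}, both $T$ and $T'$ inherit their edge weights and all self-loops from $G$. When $t = 1$, there are no links and $T' = T$.

\section{Block-Structured Eigenvalue Bounds}\label{sec:bounds}

The lower bound \cite[Theorem 4.3]{SB} can be read off from \eqref{eq:form}. If $H$ is any subgraph of $G$ on the same vertices, then passing from $G$ to $H$ only removes nonnegative terms. Hence $L_H \preceq L_G$ and $\lmin(L_G, L_H) \geq 1$. For the upper bound we need one lemma.

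\begin{lemma}\label{lem:path}
The endpoints of each dropped edge $e$ are joined by a path $p(e)$ in $T'$ that visits only the parts touched by $e$ and has no edge lighter than $e$.
\end{lemma}

\begin{proof}
The edge $e$ touches either one part, or two parts joined by their link. In both cases these form a tree, and we let $p(e)$ be the path in that tree between the endpoints of $e$. On the cycle $p(e) + e$, only $e$ and the link can lie outside $T$, and neither is lighter than $e$.

Suppose an edge $f$ of the cycle is lighter than $e$. Then $f \in T$. The cycle crosses between the two components of $T - f$ at $f$, so it crosses back at some other edge $g$, which cannot be in $T$. Thus $\mu(g) \geq \mu(e) > \mu(f)$, and the spanning tree $T - f + g$ contradicts the maximality of $T$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $T'$ be an augmented MST of a connected matrix-weighted graph $G$ on $n \geq 2$ vertices whose edge weights have condition number at most $\kappa$. Suppose each part has at most $s$ vertices and is touched by at most $c$ dropped edges, and let $\ell = \min\{n, 2s\} - 1$. Then
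\[
    L_{T'} \preceq L_G \preceq (1 + \kappa c\ell)\, L_{T'}.
\]
\end{theorem}

\begin{proof}
The left inequality was shown above. Fix $\vec{x}$ and a dropped edge $e$. The path $p(e)$ visits at most two parts, so it has $k \leq \ell$ edges. Let $\vec{y}_1, \ldots, \vec{y}_k$ be the successive differences of $\vec{x}$ along it. Then
\begin{equation}\label{eq:path}
    q_e = \norm{\vec{y}_1 + \cdots + \vec{y}_k}_{w(e)}^2
    \leq k \sum_{i=1}^k \norm{\vec{y}_i}_{w(e)}^2
    \leq \kappa\ell \sum_{f \in p(e)} q_f,
\end{equation}
first by Cauchy--Schwarz and then by Lemma~\ref{lem:path} and \eqref{eq:weights}. An edge $f$ lies on at most $c$ of the paths $p(e)$, because each such $e$ touches the part containing a fixed endpoint of $f$. Summing \eqref{eq:path} over the dropped edges and using \eqref{eq:form} gives
\[
    \vec{x}^\top (L_G - L_{T'})\vec{x}
    = \sum_{e \text{ dropped}} q_e
    \leq \kappa c\ell \sum_{f \in T'} q_f
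    \leq \kappa c\ell\; \vec{x}^\top L_{T'}\vec{x}. \qedhere
\]
\end{proof}

Theorems 4.10 and 4.11 of \cite{SB} follow by substitution.

\begin{cor}\label{cor:bounds}
Let $G$ be as in Theorem~\ref{thm:main}, with $m$ edges.
\begin{enumerate}
    \item If $T$ is an MST of $G$, then
    \[
        \lmax(L_G, L_T) \leq 1 + \kappa(m-n+1)(n-1) \leq \kappa m(n-1).
    \]
    \item If all degrees in $G$ are at most $d$, and $T'$ is an augmented MST whose $t$ parts each have at most $s \leq dn/t$ vertices, then
    \[
        \lmax(L_G, L_{T'}) \leq 2\kappa d s^2 \leq \frac{2\kappa d^3n^2}{t^2}.
    \]
\end{enumerate}
The same bounds hold for the condition numbers of the preconditioned systems.
\end{cor}

\begin{proof}
For the first bound, use a single part, so that $c = m-n+1$ and $\ell = n-1$, and note that $1 \leq \kappa(n-1)^2$. For the second, take $c = ds$, so that $1 + \kappa c\ell \leq 1 + \kappa ds(2s-1) \leq 2\kappa ds^2$. In both cases the minimum eigenvalue is at least $1$.
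\end{proof}

The construction in \cite[Section 3.1]{SB} asks for parts with at most $m/t$ vertices, while the proof of \cite[Theorem 4.11]{SB} uses the size $dn/t$. Since $m \leq dn/2$, Corollary~\ref{cor:bounds} covers both conventions.

\section{Discussion}\label{sec:discussion}

None of the seven lemmas in \cite[Section 4]{SB} is invoked above. We add inequalities between numbers, so the preconditioner is never split into fractional paths. We estimate only $L_G - L_{T'}$, in which the self-loops cancel, so no reduction to zero row sums is required. We apply Cauchy--Schwarz in the single norm given by $w(e)$, so no two weights are ever multiplied, and it does not matter that they may fail to commute.

The line \eqref{eq:path} takes the place of the three path lemmas \cite[Lemmas 4.7--4.9]{SB}, and it also proves them. Indeed, let an edge have weight $A$, let a path between its endpoints have weights $B_1, \ldots, B_k$, and put $\lambda = \max_i \lmax(AB_i^{-1})$. Then $A \preceq \lambda B_i$, because $AB_i^{-1}$ is similar to $B_i^{-1/2}AB_i^{-1/2}$. Using this instead of \eqref{eq:weights} gives the congestion-dilation factor $k\lambda$. Lemma~\ref{lem:path} also supplies a step left implicit in \cite[Theorem 4.11]{SB}: a path through a link need not be a path of $T$, so the usual property of MST paths does not apply to it directly.

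The shortest alternative we know how to assemble from the literature goes through scalar weights. One removes the self-loops, replaces each $w(e)$ by $\mu(e)I$ at the cost of a factor $\kappa$, and applies Vaidya's two theorems in each coordinate. This replacement is in the spirit of the element-by-element approximations used for finite elements \cite{ACST}. That route still has to prove the two scalar theorems. The proof in Section~\ref{sec:bounds} makes neither reduction and treats the two cases together. For scalar weights and $t = 1$, it becomes the familiar path argument behind bounds by total stretch \cite{ST, SW}, and we claim nothing new in that case.

Finally, Theorem~\ref{thm:main} can hold with equality. Let $n \geq 3$ and $b \geq 2$, and take all self-loop weights to be zero. Give each edge of the path $T$ on $1, \ldots, n$ the weight $I$, and close the path with an edge of weight $\operatorname{diag}(\kappa, 1, \ldots, 1)$. Then $T$ is an MST with $c = 1$ and $\ell = n-1$, and the vector with blocks $\vec{x}_i = (i, 0, \ldots, 0)^\top$ satisfies
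\[
    \frac{\vec{x}^\top L_G\vec{x}}{\vec{x}^\top L_T\vec{x}}
    = \frac{(n-1) + \kappa(n-1)^2}{n-1} = 1 + \kappa c\ell.
\]
In particular, the linear dependence on $\kappa$ cannot be improved for this preconditioner.

\end{document}
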